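\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Unconstrained sum capacity for distillation over a pure-loss bosonic
multiple-access channel at high loss or with a dominant sender}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the upstream direction of a passive optical network, the signals of many
users are combined into one optical mode. We study how much entanglement and
secret key these users can distill with the receiver of that mode, given
unlimited energy and public communication, when each key must also be hidden
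from the other users. For a pure-loss channel with transmittances
$\eta_1\ge\dots\ge\eta_m$ and $\eta_0=1-\sum_{j\ge1}\eta_j>0$, we prove that
the sum capacity lies between $-\log_2(1-\eta_1)$ and
$\log_2(1+\eta_1/\eta_0)$. Thus, as the total transmittance tends to zero, any
number of senders do no better at leading order than the best one alone, and
time sharing among equal senders becomes optimal. With equal transmittances,
the same network used as a broadcast channel has a sum capacity at least
$m\eta_0$ times as large. We further prove that the sum capacity is exactly
$-\log_2(1-\eta_1)$ if $\eta_2+\dots+\eta_m\le\eta_1(1-\eta_1)/(2-\eta_1)$.
For a fixed number of users behind a balanced combiner, we find the whole
normalized capacity region in the limit of long fibers. The outer bounds are
strong converses. They come from a noisier channel that breaks the
entanglement of each individual sender at the same time.
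\end{abstract}

\section{Introduction}

Quantum key distribution (QKD) \cite{BB84,E91} and entanglement distillation
\cite{BBPSSW96} turn a noisy quantum channel into secret bits and maximally
entangled pairs. In both tasks, local operations and classical communication
(LOCC) are regarded as free, so a protocol is judged by its yield per channel
use.

Over optical links this yield is limited mainly by loss. Takeoka, Guha, and
Wilde showed that no point-to-point protocol escapes the limitation
\cite{TGW14}. Pirandola \emph{et al.}\ \cite{PLOB17} then proved that the rate
\begin{equation}
C(\eta)=-\log_2(1-\eta),
\end{equation}
known to be achievable \cite{PGBL09}, is the capacity of a pure-loss channel of
transmittance $\eta$. A strong converse was given in \cite{WTB17}, and the
energy-constrained capacity was recently found in \cite{P26,FMGL26}.

An access network connects one central node to $m$ users through a passive
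coupler. Let $\eta_j$ be the transmittance between the node and user $j$, let
$\eta_{\mathcal T}=\sum_{j\in\mathcal T}\eta_j$, and let
$\eta_0=1-\sum_{j=1}^m\eta_j$. When the node transmits, the network is a
broadcast channel. Takeoka, Seshadreesan, and Wilde \cite{TSW16,TSW17} showed
that its capacity region is
\begin{equation}
\label{eq:BC}
\sum_{j\in\mathcal T}R_j\le\log_2(1+\eta_{\mathcal T}/\eta_0)
\quad\text{for all sets }\mathcal T\text{ of users},
\end{equation}
where $R_j$ is the combined entanglement and key rate of user $j$. In
particular, all users can obtain their point-to-point capacities at once, which
is far better than time sharing.

Whether time sharing can be beaten was the motivating question of
\cite{TSW17}. The experiment that prompted it \cite{F13}, however, runs in the
opposite direction: the users transmit, so that they can share the detectors at
the node. This is a multiple-access channel (MAC). The same direction is used
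in \cite{W23}, and schemes in which QKD users transmit simultaneously have been
studied in \cite{R12,D25}. General relative entropy bounds for multi-sender
channels are available \cite{LP17,DBWH21}, but to our knowledge no outer bound
smaller than \eqref{eq:BC} was known for the pure-loss MAC. In fact, a cut-set
bound, which groups the parties into two laboratories, cannot exclude any point
of \eqref{eq:BC} (Remark~\ref{rem:cut}). For equal users this leaves a gap of a
factor of at least $m$.

In this paper, we show that the two directions are very different. The sum
capacity of the pure-loss MAC exceeds the capacity of its best single link by
at most a factor $1/\eta_0$, for any $m$ (Theorem~\ref{thm:outer}). When the
total transmittance is small, time sharing among equal users is therefore
essentially optimal. If one sender is sufficiently strong, the sum capacity
equals the capacity of that link exactly (Theorem~\ref{thm:exact}). For a fixed
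number of users on long fibers behind a balanced combiner, we obtain the
limiting capacity region (Theorem~\ref{thm:region}). There, users at the same
distance must share one point-to-point capacity, while users at different
distances can each have their own. As in \cite{TSW16}, we place no constraint
on the energy, and each key is private to its pair of parties.

The converse compares the channel with a noisier one. Such comparisons with an
entanglement-breaking channel are due to Christandl and M\"uller-Hermes
\cite{CM17}, and comparing Gaussian channels through their environment states
was used in \cite{TW16}. We also use the privacy test of \cite{HHHO09,WTB17}.
The new observation is that the noise which disentangles the strongest sender
also disentangles every other single sender. It need not disentangle the
senders as a group, yet it suffices to bound the sum of their rates. The exact
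result needs a second inequality, which borrows ideas from the positive $P$
representation \cite{DG80} and from Rains' use of the partial transpose
\cite{R01}. Achievability uses state merging \cite{HOW07}, as in \cite{TSW16},
now combined with a quantum form of successive interference cancellation.

Section~\ref{sec:model} defines the task and the channel.
Section~\ref{sec:cap} states and proves the three theorems, and
Section~\ref{sec:concl} lists what remains open. The appendix extends the
outer bound of Theorem~\ref{thm:outer} to passive networks with several output
modes and receivers, and to conference keys.

\section{LOCC-assisted distillation protocol and the channel model}
\label{sec:model}

There are $m\ge2$ senders and one receiver, Bob, in separate laboratories. They
start without shared entanglement and use the channel $n$ times. Before,
between, and after these uses, all $m+1$ parties may perform LOCC. We allow any
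finite number of rounds, countable message alphabets, and arbitrary separable
Hilbert spaces as local memories. The final state is denoted by $\omega$.

Let $\Phi_d$ be the maximally entangled state of Schmidt rank $d$. A private
state of size $d$ \cite{HHHO09} has the form
\begin{equation}
\gamma=U(\Phi_d\otimes\xi)U^\dagger,\qquad
U=\sum_{k,l}|kl\rangle\langle kl|\otimes U_{kl},
\end{equation}
where $\xi$ is a state of two shield systems, one in each laboratory, and the
$U_{kl}$ are unitaries on the shields. The projector
$\Pi=U(\Phi_d\otimes I)U^\dagger$ is called a \emph{privacy test} of size $d$.

As in \cite{TSW16}, the goal is for sender $j$ to share $nE_j$ ebits and a
private state of $nK_j$ key bits with Bob. Together these form a private state
$\gamma_j$ of size $d_j=2^{nR_j}$, where $R_j=E_j+K_j$. An
$(n,R_1,\dots,R_m,\varepsilon)$ protocol is one for which
\begin{equation}
\label{eq:goal}
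F(\omega,\gamma_1\otimes\dots\otimes\gamma_m)\ge1-\varepsilon,
\end{equation}
with $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. A rate tuple is achievable
if protocols with at least these rates exist with $\varepsilon\to0$ as
$n\to\infty$. The capacity region is the closure of the achievable tuples, and
the sum capacity $C_\Sigma$ is the supremum of $\sum_jR_j$ over it. All of our
achievable rates are attained with entanglement, so they can be divided between
$E_j$ and $K_j$ at will.

The pure-loss bosonic MAC $\mathcal N$ takes one mode $\hat a_j$ from each
sender and gives Bob the mode
\begin{equation}
\label{eq:MAC}
\hat b=\sum_{j=1}^m\sqrt{\eta_j}\,\hat a_j+\sqrt{\eta_0}\,\hat v ,
\end{equation}
where $\hat v$ is in the vacuum state. We order the senders so that
$\eta_1\ge\dots\ge\eta_m>0$, and we assume throughout that
$\eta_0=1-\sum_{j=1}^m\eta_j>0$. Up to phases that the senders can absorb,
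\eqref{eq:MAC} describes any passive network with vacuum ancillas and one
accessible output mode. All other outputs go to the eavesdropper.

By \emph{noise of variance $t$} we mean a random displacement $D(\delta)$,
where $\delta$ is a circularly symmetric complex Gaussian variable with
$\mathbb E|\delta|^2=t$. We write $\mathcal N_t$ for $\mathcal N$ followed by
noise of variance $t$. Likewise, $\mathcal L_{\tau,u}$ is the one-mode
pure-loss channel of transmittance $\tau$ followed by noise of variance $u$.
The von Neumann entropy is $H$, and $g(x)=(x+1)\log_2(x+1)-x\log_2x$ is the
largest entropy of a mode with mean photon number $x$. A vector used as the
argument of a channel stands for the corresponding rank-one operator.

\section{Unconstrained capacities}
\label{sec:cap}

Our first result holds for every channel of the form \eqref{eq:MAC}.

\begin{theorem}
\label{thm:outer}
Every tuple in the LOCC-assisted, unconstrained capacity region of
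$\mathcal N$ satisfies
\begin{equation}
\label{eq:outer}
\sum_{j=i}^mR_j\le\log_2(1+\eta_i/\eta_0),\qquad i=1,\dots,m.
\end{equation}
A protocol that violates one of these inequalities by $\Delta>0$ has
$1-\varepsilon\le2^{-n\Delta}$. The sum capacity obeys
\begin{equation}
\label{eq:sum}
C(\eta_1)\le C_\Sigma\le\log_2(1+\eta_1/\eta_0)
\le\frac{1-\eta_1}{\eta_0}\,C(\eta_1).
\end{equation}
\end{theorem}

Hence $C_\Sigma/C(\eta_1)\to1$ as $\eta_0\to1$, uniformly in $m$. If all
$\eta_j$ equal $\eta$, the capacity region lies between the time-sharing
simplex $\sum_jR_j\le C(\eta)$ and its dilation by $(1-\eta)/\eta_0$. The
broadcast sum capacity $-\log_2\eta_0$ is then at least $m\eta_0C_\Sigma$,
because $-\ln\eta_0\ge m\eta$ and $\ln(1+\eta/\eta_0)\le\eta/\eta_0$. For
example, take $64$ equal users with total transmittance $0.1$. They can distill
$0.152$ bits per channel use in total downstream, but only between $0.00225$
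and $0.00251$ upstream.

The upper bound in \eqref{eq:sum} leaves room for the other senders to assist
the strongest one by injecting nonclassical light. Such assistance can be very
effective when $\eta_0=0$ \cite{LPGH20}. The next theorem gives a range in
which it is useless.

\begin{theorem}
\label{thm:exact}
If
\begin{equation}
\label{eq:dominant}
\eta_2+\dots+\eta_m\le\frac{\eta_1(1-\eta_1)}{2-\eta_1},
\end{equation}
then $C_\Sigma=-\log_2(1-\eta_1)$. A protocol whose sum rate exceeds this value
by $\Delta>0$ has $1-\varepsilon\le2^{-n\Delta}$.
\end{theorem}

Finally, consider fibers of relative lengths $\ell_j$ that meet at a balanced
combiner.

\begin{theorem}
\label{thm:region}
Fix $m$ and $0<\ell_1\le\dots\le\ell_m$, and let $\eta_j=e^{-\ell_jL}/m$. As
$L\to\infty$, the capacity region in the normalized rates $r_j=R_j/C(\eta_j)$
converges in Hausdorff distance to the set of $r\ge0$ with
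\begin{equation}
\label{eq:limit}
\sum_{j:\,\ell_j=\ell}r_j\le1\quad\text{for every }\ell .
\end{equation}
\end{theorem}

\subsection{Achievability part}

If all senders but one transmit the vacuum, the remaining sender $j$ sees a
pure-loss channel and can distill entanglement at any rate below $C(\eta_j)$
\cite{PGBL09,PLOB17}. This gives the lower bounds in
Theorems~\ref{thm:outer} and~\ref{thm:exact}.

For Theorem~\ref{thm:region}, several senders must transmit together. We use
state merging \cite{HOW07} in the following form. Let $\rho_{AC}$ be a
finite-dimensional state with $H(A)-H(AC)>0$. Given many copies, the systems
$C$ can be transferred by LOCC to the holder of $A$, preserving their joint
state with any reference, while the two parties gain ebits at any rate below
$H(A)-H(AC)$. The error vanishes in trace norm as the number of copies grows.

In our protocol, Bob's mode is handed from one sender to the next, and each
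sender removes her own signal from it.

\begin{proposition}
\label{prop:inner}
Let $N>0$, $\nu_j=N\sum_{i>j}\eta_i$, and
\begin{equation}
Q_j=g(N)-g\big((1-\eta_j)N\big)-2g\big(\nu_j/(1-\eta_j)\big).
\end{equation}
If all $Q_j$ are positive, the capacity region contains every tuple of
entanglement rates with $\sum_{i\ge j}E_i\le Q_j$ for all $j$.
\end{proposition}

\begin{proof}
In each channel use, sender $j$ transmits one half of a two-mode squeezed
vacuum with mean photon number $N$ per mode. She keeps the other half, a system
$A_j$ with annihilation operator $\hat k_j$. With $\lambda=\sqrt{N/(N+1)}$, the
operator
\begin{equation}
\hat w_j=\sqrt{N+1}\,(\hat a_j-\lambda\hat k_j^\dagger)
\end{equation}
is a canonical annihilation operator, and its mode is in the vacuum state. Let
$\rho_j$ be the state of $A_j\cdots A_mC_j$, where $C_j$ is the mode
\begin{equation}
\hat c_j=\sum_{i\ge j}\sqrt{\eta_i}\,\hat a_i
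+\Big(1-\sum_{i\ge j}\eta_i\Big)^{1/2}\hat v_j
\end{equation}
and $\hat v_j$ is in the vacuum state. After the transmission the parties share
copies of $\rho_1$, with $C_1$ held by Bob.

Suppose that sender $j$ holds both $A_j$ and $C_j$. Define $s$ by
$\tanh s=\lambda\sqrt{\eta_j}$, so that $\cosh^2s\le1/(1-\eta_j)$. She applies
the two-mode squeezer
\begin{align}
\hat c'&=\hat c_j\cosh s-\hat k_j^\dagger\sinh s,\\
\hat k'&=\hat k_j\cosh s-\hat c_j^\dagger\sinh s .
\end{align}
Then
\begin{multline}
\label{eq:cancel}
\frac{\hat c'}{\cosh s}=\sum_{i>j}\sqrt{\eta_i}\,\hat a_i
+\sqrt{\frac{\eta_j}{N+1}}\,\hat w_j\\
+\Big(1-\sum_{i\ge j}\eta_i\Big)^{1/2}\hat v_j .
\end{multline}
The last two terms are vacuum modes, independent of the later senders. So
$\hat c'$ is the output of a pure-loss MAC from the senders $i>j$, with
transmittances $\eta_i\cosh^2s$. By attenuating it with transmittance
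$1/\cosh^2s$ and discarding $\hat k'$, she turns $\rho_j$ into $\rho_{j+1}$.

The same squeezer bounds the entropy. By \eqref{eq:cancel}, the mean photon
number of $\hat c'$ is $\nu_j\cosh^2s$. The squeezer conserves the difference
of the two photon numbers, whose mean is $N-(\eta_jN+\nu_j)$. The mean photon
number of $\hat k'$ is therefore $(1-\eta_j)N+\nu_j\sinh^2s$. Entropy is
subadditive, and $g$ is increasing and subadditive, so
\begin{equation}
H(A_jC_j)_{\rho_j}\le g\big((1-\eta_j)N\big)+2g\big(\nu_j/(1-\eta_j)\big).
\end{equation}
Since $H(A_j)=g(N)$, we get $H(A_j)-H(A_jC_j)\ge Q_j$.

For $j=1,\dots,m$ in turn, the current holder of the copies of $C_j$ merges
them to sender $j$, who converts them to copies of $C_{j+1}$. This creates
ebits at any rate below $Q_j$ on the $j$th link of the chain Bob, sender $1$,
\dots, sender $m$. By entanglement swapping, an ebit between Bob and sender $i$
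costs one ebit from each link $j\le i$. The stated rates follow.

It remains to justify merging for these infinite-dimensional systems. Before
step $j$, apply to $A_j$ and to $C_j$ the channel that preserves the subspace
of at most $M$ photons and otherwise outputs the vacuum. By induction on $j$,
the resulting single-copy states converge in trace norm to $\rho_j$ as
$M\to\infty$. Their mean photon numbers are bounded uniformly in $M$, because
the cutoff never adds photons and only finitely many fixed squeezers are used.
Entropy is continuous on states of finitely many modes with bounded mean photon
number \cite{Win16}. The finite-dimensional merging rates therefore converge to
those above. We first take the number of copies to infinity and then $M$.
\end{proof}

We now prove the direct part of Theorem~\ref{thm:region}. Choose one sender for
each distinct length and let the others transmit the vacuum. Relabel the chosen
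senders $1,\dots,p$ and apply Proposition~\ref{prop:inner} to them, with $N$
fixed. For $j<p$ the ratio $\eta_{j+1}/\eta_j$ decays exponentially in $L$, so
$g(\nu_j/(1-\eta_j))=O(L\eta_{j+1})=o(\eta_j)$, while $\nu_p=0$. Since
$g'(N)=\log_2(1+1/N)$,
\begin{equation}
Q_j=\eta_j\big[N\log_2(1+1/N)+o(1)\big].
\end{equation}
Take $E_j=Q_j-Q_{j+1}$, with $Q_{p+1}=0$. These rates are positive for large
$L$, and $E_j/C(\eta_j)\to N\ln(1+1/N)$, which is arbitrarily close to $1$ for
large $N$. Every vertex of \eqref{eq:limit} is thus approached, if necessary
after discarding some ebits. Time sharing gives the rest of the polytope.

\begin{remark}
\label{rem:cut}
Place the senders in $\mathcal T$ in one laboratory and all the others in
Bob's. Each group then acts as a single sender. By \eqref{eq:cancel}, Bob can
cancel the input of his group, which leaves a pure-loss channel whose
transmittance tends to $\eta_{\mathcal T}/(\eta_{\mathcal T}+\eta_0)$ as
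$N\to\infty$. The capacity across this cut is therefore at least
$\log_2(1+\eta_{\mathcal T}/\eta_0)$, the value in \eqref{eq:BC}.
\end{remark}

\subsection{Converse part}

We begin with two preliminary facts. The first is the privacy test bound of
\cite{HHHO09,WTB17}. Let $\Pi$ be a privacy test of size $d$, and let $x$ and
$y$ be vectors on its two sides, each of which may include further systems.
Expand them in the key bases as $x=\sum_k|k\rangle x_k$ and
$y=\sum_k|k\rangle y_k$. Then
\begin{align}
\|\Pi(x\otimes y)\|
&=d^{-1/2}\Big\|\sum_kU_{kk}^\dagger(x_k\otimes y_k)\Big\|\nonumber\\
&\le d^{-1/2}\sum_k\|x_k\|\,\|y_k\|\le d^{-1/2}\|x\|\,\|y\|.
\label{eq:test}
\end{align}
Hence $\Tr[\Pi\sigma]\le\Tr[\sigma]/d$ whenever $\sigma$ is separable, that is,
a sum or integral of positive product operators.

The second fact is a normal form for adaptive protocols. Decompose every local
operation, including preparing and discarding systems, into Kraus operators.
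Let $f$ list all messages and Kraus indices. For fixed $f$, each party applies
a fixed sequence of operators. A sender never acts on a mode after emitting it,
and Bob never acts on a mode before it arrives. We may therefore move all the
senders' operators before the channel uses and all of Bob's after them. If the
protocol is run on any channel $\mathcal M$ with the same inputs and output as
$\mathcal N$, its final state is thus
\begin{equation}
\label{eq:branch}
\omega(\mathcal M)=\sum_fV_f\,
\mathcal M^{\otimes n}(\psi_{1,f}\otimes\dots\otimes\psi_{m,f})\,V_f^\dagger .
\end{equation}
Here $\psi_{j,f}$ is an unnormalized vector on the $n$ input modes and the
final laboratory of sender $j$, and $V_f$ is a bounded operator from the $n$
output modes to Bob's final laboratory. Neither depends on $\mathcal M$, and
$\Tr\omega(\mathcal M)=1$ for every channel $\mathcal M$.

Let $\Pi_j$ be the privacy test of $\gamma_j$, and let $P_i=\Pi_i\cdots\Pi_m$.
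The target state passes all these tests with certainty. By \eqref{eq:goal} and
the monotonicity of fidelity,
\begin{equation}
\label{eq:pass}
\Tr[P_i\,\omega(\mathcal N)P_i^\dagger]\ge1-\varepsilon .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Fix $i$, put $t=\eta_i$, and let $\sigma=\omega(\mathcal N_t)$. We describe the
noise in $\mathcal N_t$ in two ways.

First, $\mathcal N_t$ is the channel \eqref{eq:MAC} with $\hat v$ in a thermal
state $\theta$ of mean photon number $t/\eta_0$. Since
$|0\rangle\langle0|\le(1+t/\eta_0)\theta$, the map
$(1+t/\eta_0)^n\mathcal N_t^{\otimes n}-\mathcal N^{\otimes n}$ is completely
positive. By \eqref{eq:branch},
\begin{equation}
\label{eq:dominate}
\omega(\mathcal N)\le(1+t/\eta_0)^n\sigma .
\end{equation}

Second, noise of variance $1$ is the measure-and-prepare channel
\begin{equation}
\mathcal H(X)=\int\frac{d^2\alpha}{\pi}\,
\langle\alpha|X|\alpha\rangle\,|\alpha\rangle\langle\alpha| ,
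\end{equation}
where $|\alpha\rangle$ is a coherent state. Applied to input $j$, it adds noise
of variance $\eta_j$ at the output. For each $j\ge i$ we have $\eta_j\le t$,
and so
\begin{equation}
\label{eq:EB}
\mathcal N_t=\mathcal N_{t-\eta_j}\circ\mathcal H_j ,
\end{equation}
where $\mathcal H_j$ acts on input $j$ alone. The operator
$\mathcal H^{\otimes n}(\psi_{j,f})$ is separable between the laboratory of
sender $j$ and her input modes. Inserting \eqref{eq:EB} in \eqref{eq:branch}
shows that $\sigma$ is separable between sender $j$ and all the other parties.
The decomposition depends on $j$, but the state $\sigma$ is the same for every
$j\ge i$.

Now set $\sigma_{m+1}=\sigma$ and $\sigma_j=\Pi_j\sigma_{j+1}\Pi_j$ for
$j=m,\dots,i$. The projectors $\Pi_{j+1},\dots,\Pi_m$ do not act on the
laboratory of sender $j$. Hence $\sigma_{j+1}$ is still separable between
sender $j$ and the rest, and \eqref{eq:test} gives
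$\Tr\sigma_j\le\Tr\sigma_{j+1}/d_j$. It follows that
\begin{equation}
\label{eq:chain}
\Tr[P_i\sigma P_i^\dagger]=\Tr\sigma_i\le(d_i\cdots d_m)^{-1}.
\end{equation}
Combining \eqref{eq:pass}, \eqref{eq:dominate}, and \eqref{eq:chain}, we obtain
\begin{equation}
1-\varepsilon\le(1+\eta_i/\eta_0)^n\,2^{-n(R_i+\dots+R_m)} .
\end{equation}
This proves \eqref{eq:outer} and its strong converse. The last inequality in
\eqref{eq:sum} is $\log_2(1+cx)\le c\log_2(1+x)$, with
$c=(1-\eta_1)/\eta_0\ge1$ and $x=\eta_1/(1-\eta_1)$.
\end{proof}

This also completes the proof of Theorem~\ref{thm:region}. Let $i$ be the first
sender with $\ell_i=\ell$. Since $\log_2(1+\eta_i/\eta_0)\le C(\eta_i)/\eta_0$,
inequality \eqref{eq:outer} gives $\sum_{j:\,\ell_j=\ell}r_j\le1/\eta_0$, and
$\eta_0\to1$ as $L\to\infty$.

\begin{remark}
The bounds \eqref{eq:outer} do not require the target to be a tensor product.
Suppose only that, for each $j$, the final state passes a privacy test $\Pi_j$
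of size $d_j$ between sender $j$ and Bob with probability at least
$1-\varepsilon$. The tests may overlap in Bob's laboratory. For a protocol run
coherently, this expresses that each key is secret from the eavesdropper and
the other senders together \cite{HHHO09}. The quantum union bound \cite{G15}
gives \eqref{eq:pass} with $1-4m\varepsilon$ on the right. The rest of the
proof never used that the tests commute, so \eqref{eq:outer} follows as
$\varepsilon\to0$.
\end{remark}

For Theorem~\ref{thm:exact}, we must lower the factor $1+\eta_1/\eta_0$ to
$1/(1-\eta_1)$. We do so by replacing the operator inequality
\eqref{eq:dominate} with the following lemma.

\begin{lemma}
\label{lem:helper}
Let $0<\tau<1$ and $u\ge u_0:=2\tau/(1-\tau)$. Let $\phi$ be a vector on $n$
modes and a system $\mathsf X$. Let $W$ be a bounded operator from the $n$
modes to a system $\mathsf Y$, and let $\Pi$ be a privacy test of size $d$
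between $\mathsf X$ and $\mathsf Y$. Then
\begin{multline}
\label{eq:helper}
\Tr\big[\Pi\,W\mathcal L_{\tau,0}^{\otimes n}(\phi)W^\dagger\big]\\
\le\frac{(1+u)^n}{d}\,
\Tr\big[W\mathcal L_{\tau,u}^{\otimes n}(\phi)W^\dagger\big].
\end{multline}
\end{lemma}

\begin{proof}
\emph{Step 1: two integral formulas.} For $\alpha,\beta\in\mathbb C$, define
the unit vectors
\begin{equation}
p_\pm=D(\alpha)|{\mp\sqrt\tau\beta}\rangle,\qquad
q_\pm=D(\sqrt\tau\alpha)|{\pm\beta}\rangle .
\end{equation}
Let $\mu$ be the product of the measure $d^2\alpha/\pi$ and the centered
circular Gaussian distribution of $\beta$ with variance $\tau/(1-\tau^2)$. We
claim that
\begin{align}
\mathcal L_{\tau,u_0}(X)
&=\int d\mu\,\langle p_+|X|p_+\rangle\,|q_+\rangle\langle q_+|,
\label{eq:diag}\\
\frac{\mathcal L_{\tau,0}(X)}{1+u_0}
&=\int d\mu\,\langle p_+|X|p_-\rangle\,|q_-\rangle\langle q_+| .
\label{eq:offdiag}
\end{align}
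Both integrals are bounded maps on trace-class operators, by the
Cauchy--Schwarz inequality and $\int d\mu\,|p_\pm\rangle\langle p_\pm|=I$.

The right side of \eqref{eq:diag} is a heterodyne measurement with outcome
$\alpha'=\alpha-\sqrt\tau\beta$, followed by the preparation of
$|\sqrt\tau\alpha'+(1+\tau)\beta\rangle$. It has transmittance $\tau$ and noise
of variance $\tau+(1+\tau)^2\tau/(1-\tau^2)=u_0$, as claimed.

Call the right side of \eqref{eq:offdiag} $\mathcal K(X)$. Shifting $\alpha$
shows that a displacement of $X$ by $\delta$ displaces $\mathcal K(X)$ by
$\sqrt\tau\delta$. Coherent-state projectors span a dense subspace of the trace
class, so it suffices to check \eqref{eq:offdiag} on the vacuum. Using
$\langle0|D(\delta)|\zeta\rangle
=e^{-|\delta|^2/2-|\zeta|^2/2-\bar\delta\zeta}$,
we find for every coherent state $|z\rangle$ that
\begin{multline}
\langle p_+|0\rangle\langle0|p_-\rangle
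\langle z|q_-\rangle\langle q_+|z\rangle\\
=e^{-|\alpha|^2-|\sqrt\tau\alpha-z|^2}\;
e^{-(1+\tau)|\beta|^2+z\bar\beta-\bar z\beta}.
\end{multline}
The first factor integrates over $\alpha$ to
$(1+\tau)^{-1}e^{-|z|^2/(1+\tau)}$. The second averages over $\beta$ to
$(1-\tau)e^{-\tau|z|^2/(1+\tau)}$. Their product is $e^{-|z|^2}/(1+u_0)$. An
operator is determined by its coherent-state expectations, so
$\mathcal K(|0\rangle\langle0|)=|0\rangle\langle0|/(1+u_0)$. This proves
\eqref{eq:offdiag}.

\emph{Step 2: the case $u=u_0$.} By linearity and continuity, both formulas
extend to $n$ modes and a reference system. From now on $p_\pm$, $q_\pm$, and
$\mu$ denote $n$-fold products. Let $x_\pm=\langle p_\pm|\phi\rangle$, a vector
on $\mathsf X$, and $y_\pm=Wq_\pm$, a vector on $\mathsf Y$. By
\eqref{eq:offdiag}, the left side of \eqref{eq:helper} equals
\begin{equation}
(1+u_0)^n\int d\mu\,\langle x_-\otimes y_+|\Pi|x_+\otimes y_-\rangle .
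\end{equation}
Since $\Pi$ is a projector, we can apply \eqref{eq:test} to both vectors. The
modulus of the integrand is then at most
\begin{multline}
\frac1d\,\|x_-\|\,\|y_+\|\,\|x_+\|\,\|y_-\|\\
\le\frac1{2d}\big(\|x_+\|^2\|y_+\|^2+\|x_-\|^2\|y_-\|^2\big).
\end{multline}
The two terms in parentheses have the same integral, by the symmetry
$\beta\to-\beta$. By \eqref{eq:diag}, that integral is
$\Tr[W\mathcal L_{\tau,u_0}^{\otimes n}(\phi)W^\dagger]$. This proves
\eqref{eq:helper} for $u=u_0$.

\emph{Step 3: larger $u$.} The right side of \eqref{eq:helper} depends only on
the marginal $X\ge0$ of $\phi$ on the $n$ modes. As $u_0\ge\tau$, it suffices
to show that the operator $(1+u)^n\mathcal L_{\tau,u}^{\otimes n}(X)$ is
nondecreasing in $u$ for $u\ge\tau$.

Let $\mathcal C_u$ be the phase-conjugating channel with output mode
$\sqrt\tau\,\hat a^\dagger+\sqrt{1+\tau}\,\hat e$, where $\hat e$ is in the
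thermal state $\theta_u$ of mean photon number $(u-\tau)/(1+\tau)$. It maps
$|\bar\alpha\rangle$ to a thermal state of mean photon number $u$, displaced by
$\sqrt\tau\alpha$. Transposition in the photon-number basis exchanges the
projectors onto $|\alpha\rangle$ and $|\bar\alpha\rangle$. Therefore
\begin{equation}
\mathcal L_{\tau,u}^{\otimes n}(X)=\mathcal C_u^{\otimes n}(X^T),
\end{equation}
where all $n$ modes are transposed, so that $X^T\ge0$. The right side is a
positive linear function of $\theta_u^{\otimes n}$ that does not otherwise
depend on $u$. The claim follows because
\begin{equation}
(1+u)\,\theta_u=(1+\tau)\sum_{k\ge0}
\Big(\frac{u-\tau}{1+u}\Big)^k|k\rangle\langle k|
\end{equation}
is positive and nondecreasing in $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\eta_h=\eta_2+\dots+\eta_m$, $\tau=\eta_h/(1-\eta_1)$, and
$u=\eta_1/(1-\eta_1)$. Then $2\tau/(1-\tau)=2\eta_h/\eta_0$, and
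\eqref{eq:dominant} is equivalent to $u\ge2\tau/(1-\tau)$. With
$\hat h=\sum_{j\ge2}\sqrt{\eta_j/\eta_h}\,\hat a_j$, the channel reads
\begin{equation}
\hat b=\sqrt{\eta_1}\,\hat a_1+\sqrt{1-\eta_1}\,
\big(\sqrt\tau\,\hat h+\sqrt{1-\tau}\,\hat v\big).
\end{equation}
Thus $\mathcal N$ first forms $\hat h$ by a passive unitary on the inputs
$2,\dots,m$. It sends $\hat h$ through $\mathcal L_{\tau,0}$, and it mixes the
result with $\hat a_1$ on a beam splitter $U_{\rm bs}$. Replacing
$\mathcal L_{\tau,0}$ by $\mathcal L_{\tau,u}$ gives $\mathcal N_{\eta_1}$,
since $(1-\eta_1)u=\eta_1$.

Fix $f$ in \eqref{eq:branch}. Let $\phi_f$ be the vector
$\psi_{2,f}\otimes\dots\otimes\psi_{m,f}$ after the passive unitaries. Let
$\mathsf X$ consist of the laboratories of senders $2,\dots,m$ and the unused
outputs of those unitaries. Let $\mathsf Y$ consist of the laboratories of
sender $1$ and Bob and the unused outputs of the beam splitters. Define a
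bounded operator from $n$ modes to $\mathsf Y$ by
\begin{equation}
W_f\,q=\Pi_1V_fU_{\rm bs}^{\otimes n}(\psi_{1,f}\otimes q).
\end{equation}
The projector $P_2=\Pi_2\otimes\dots\otimes\Pi_m$ is a privacy test of size
$d_2\cdots d_m$ between $\mathsf X$ and $\mathsf Y$. By \eqref{eq:pass} and
Lemma~\ref{lem:helper},
\begin{align}
1-\varepsilon
&\le\sum_f\Tr\big[P_2W_f\mathcal L_{\tau,0}^{\otimes n}(\phi_f)
W_f^\dagger\big]\nonumber\\
&\le\frac{(1+u)^n}{d_2\cdots d_m}\sum_f
\Tr\big[W_f\mathcal L_{\tau,u}^{\otimes n}(\phi_f)W_f^\dagger\big]\nonumber\\
&=\frac{(1+u)^n}{d_2\cdots d_m}\Tr\big[\Pi_1\,\omega(\mathcal N_{\eta_1})\big]
\le\frac{(1+u)^n}{d_1\cdots d_m}.
\end{align}
The last step uses \eqref{eq:test} and the separability of
$\omega(\mathcal N_{\eta_1})$ between sender $1$ and the rest. Since
$1+u=1/(1-\eta_1)$, the theorem follows.
\end{proof}

\section{Conclusion}
\label{sec:concl}

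We have determined the unconstrained sum capacity of the pure-loss bosonic MAC
to within the factor $(1-\eta_1)/\eta_0$ in general, and exactly under
condition \eqref{eq:dominant}. We have also found the capacity region in the
long-fiber limit of Theorem~\ref{thm:region}. At high total loss, the large
gain over time sharing that \cite{TSW16} found for equal users of a broadcast
channel disappears when the network is reversed. Sharing one received mode then
costs a factor of about $m$ in total rate, whatever protocol is used.

Several questions remain. First, we have not closed the gap in \eqref{eq:sum}
outside the range \eqref{eq:dominant}. This includes equal senders at fixed
loss, and the gap is large when $\eta_0$ is small. Second, for transmittances
that are unequal but comparable, we know the sum capacity at high loss but not
the shape of the region. Third, our converse uses the secrecy of each key from
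the other senders. We do not know whether it survives when the keys need only
be hidden from the eavesdropper. Finally, the outer bounds remain valid under
an energy constraint, and the methods of \cite{P26,FMGL26} might sharpen them
in that case.

\section*{Appendix: passive networks with $k$ output modes}

Here we extend the outer bound of Theorem~\ref{thm:outer}. Sender $j$ now
controls a finite vector of modes $\hat{\mathbf a}_j$, and the network has $k$
output modes
\begin{equation}
\label{eq:network}
\hat{\mathbf b}=\sum_{j=1}^mT_j\hat{\mathbf a}_j+\Omega^{1/2}\hat{\mathbf v},
\qquad\Omega=I-\sum_{j=1}^mT_jT_j^\dagger .
\end{equation}
The $T_j$ are complex matrices, $\hat{\mathbf v}$ is in the vacuum state, and
we assume that $\Omega$ is positive definite. The outputs are divided in any
way among receivers, who are distinct from the senders.

Any group $G$ of two or more parties may now distill a multipartite private
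state \cite{AH09} of size $d_G=2^{nR_G}$. Such a state and its test are defined
as in Section~\ref{sec:model}, with $\Phi_d$ replaced by the projector onto
$d^{-1/2}\sum_l|l\cdots l\rangle$ and with shields held by the members of $G$.
This covers conference keys, GHZ states, and keys between two senders. The
target in \eqref{eq:goal} becomes the tensor product over all groups.

\begin{theorem}
\label{thm:network}
Let $\mathcal S$ be a nonempty set of senders, and let $\Sigma$ be a Hermitian
matrix with $\Sigma\ge T_jT_j^\dagger$ for each $j\in\mathcal S$. Then all
achievable rates over the network \eqref{eq:network} satisfy
\begin{equation}
\label{eq:logdet}
\sum_{G:\,G\cap\mathcal S\ne\emptyset}R_G
\le\log_2\det(I+\Omega^{-1}\Sigma).
\end{equation}
A protocol that violates this inequality by $\Delta>0$ has
$1-\varepsilon\le2^{-n\Delta}$.
\end{theorem}

\begin{proof}
The normal form \eqref{eq:branch} still holds, with $V_f$ the product of the
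receivers' operators. Let $\sigma$ be the final state when a circular Gaussian
random displacement of covariance $\Sigma$ is added to the outputs. This amounts
to displacing $\hat{\mathbf v}$ with covariance
$\Omega^{-1/2}\Sigma\Omega^{-1/2}$. In the eigenbasis of that matrix, the state
of $\hat{\mathbf v}$ is a product of thermal states whose mean photon numbers
are the eigenvalues. As in \eqref{eq:dominate},
\begin{equation}
\label{eq:dominate2}
\omega\le\det(I+\Omega^{-1}\Sigma)^n\,\sigma .
\end{equation}

Applying $\mathcal H$ to all the modes of sender $j$ adds output noise of
covariance $T_jT_j^\dagger$. For $j\in\mathcal S$, the remainder
$\Sigma-T_jT_j^\dagger$ is a valid covariance and can be added afterwards. So
$\sigma$ is separable between sender $j$ and the rest, for each
$j\in\mathcal S$.

Go through the senders in $\mathcal S$ in increasing order, and assign to
sender $j$ all groups that contain her and have not yet been assigned. Let
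$\Pi_j$ be the product of the tests of these groups, and $d_j$ the product of
their sizes. Inequality \eqref{eq:test} holds for $\Pi_j$ between sender $j$
and the rest. Indeed, the sum there now runs over tuples of key values, and the
component of $y$ for a given tuple is the one in which all other members of
these groups hold those values. These components are orthogonal, because each
group has a member other than sender $j$.

For $i>j$, the projector $\Pi_i$ does not act on the laboratory of sender $j$.
The argument for \eqref{eq:chain} therefore applies, and $\sigma$ passes all
the assigned tests with probability at most $\prod_{j\in\mathcal S}d_j^{-1}$.
The state $\omega$ passes them with probability at least $1-\varepsilon$.
Together with \eqref{eq:dominate2}, this proves the theorem.
\end{proof}

We close with two consequences. Let $\eta_0$ be the smallest eigenvalue of
$\Omega$, and let $R_{\rm tot}$ be the total rate of all groups that contain a
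sender. The choice $\Sigma=tI$ with $t=\max_j\|T_j\|^2$ gives
\begin{equation}
R_{\rm tot}\le k\log_2(1+t/\eta_0).
\end{equation}
Thus each received mode carries at most about one point-to-point capacity at
high loss, however many senders there are.

Next, suppose that each sender has one mode, so that $T_j$ is a vector with
squared norm $\eta_j>0$. By the duality theorem for minimum-error
discrimination \cite{YKL75}, the least trace of a matrix $\Sigma$ with
$\Sigma\ge T_jT_j^\dagger$ for all $j$ is $p_{\rm guess}\sum_{j=1}^m\eta_j$.
Here $p_{\rm guess}$ is the optimal probability of identifying $j$ from the
unit vector $T_j/\sqrt{\eta_j}$, with prior proportional to $\eta_j$. Since
$\ln\det(I+\Omega^{-1}\Sigma)\le\Tr\Sigma/\eta_0$, we obtain
\begin{equation}
R_{\rm tot}\le\frac{p_{\rm guess}}{\eta_0\ln2}\sum_{j=1}^m\eta_j .
\end{equation}
At high loss, the total rate is therefore at most the sum of the separate link
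capacities, multiplied by the probability of telling which sender a received
photon came from.

\end{document}
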